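# The Exact Worst-Case Price of K(0) = 0 in Kernel Regression with Correlated Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernels with $K(0)=0$ protect cross-validation against correlated errors. According to the existing theory, this constraint can be made arbitrarily cheap and no optimal kernel satisfies it. We show that both conclusions change in the worst case over the correlation. We consider an equispaced design, interior points, a second order Sobolev ball, and stationary errors whose spectral density is bounded and does not vanish identically near zero. Bandwidths are chosen optimally, and the asymptotic maximal risk is compared with that of the best linear smoother.

Among even, continuous, nonnegative kernels with $K(0)=0$ and tails $O(u^{-4})$, the smallest worst-case risk ratio is $4\pi^4$. Up to scale it is attained only by $2\sin^2(\pi u)/\{\pi^2(1-u^2)^2\}$. For arbitrary, possibly nonlinear, estimators that omit the observation at the target point, the exact worst-case ratio is $(2^{1/3}-1)^{-2}\approx14.80$. It is attained along a subsequence of sample sizes by a short-range dependent Gaussian process with zero long-run variance. We also characterize both constants when $2l+1$ observations are omitted, and show that they grow like $l^4$.

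**Keywords:** nonparametric regression, correlated errors, bimodal kernel, optimal kernel, minimax lower bound, cross-validation

## 1. Introduction

A regression method that claims to need no knowledge of the error correlation should be judged over a large class of correlations. Consider data

$$Y_i=m(x_i)+e_i,\qquad x_i=i/n,\quad i=1,\dots,n,\tag{1}$$

where $\{e_i\}$ is covariance stationary with mean zero and autocovariances $\gamma_j$. Throughout, $\langle g\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}g(\omega)\,d\omega$.

**Definition 1 (Error Class)** *The errors have spectral density $f$ if $\gamma_j=\langle f(\omega)\cos j\omega\rangle$ with $f\ge0$ even. The class $\mathcal F$ consists of the bounded spectral densities with $\int_0^\theta f>0$ for every $\theta>0$.*

Correlation misleads ordinary cross-validation (CV), as shown by Altman (1990) and Hart (1991). Chu & Marron (1991) therefore leave out $2l+1$ observations at a time. Kim et al. (2009) and De Brabanter et al. (2011) instead use a nonnegative kernel with $K(0)=0$. We call any such kernel bimodal, even if it has side lobes. The approach has been extended to random design (De Brabanter et al., 2018) and to more slowly decaying correlation (Liu & Kong, 2025).

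In the setting (1), this literature ranks kernels by

$$D_K=\mu_2(K)R(K)^2,\qquad \mu_2(K)=\int u^2K(u)\,du,\qquad R(K)=\int K^2(u)\,du .$$

De Brabanter et al. (2011, Section 3.3) observe that no Lipschitz bimodal kernel minimizes $D_K$. A narrow notch in the Epanechnikov kernel gives an "$\varepsilon$-optimal" kernel, whose loss of efficiency tends to zero with the width of the notch.

We determine what the constraint costs in the worst case over $\mathcal F$. Under this criterion an optimal bimodal kernel exists and is unique (Theorem 7). No nonnegative linear smoother with zero diagonal improves on its constant, even one built with full knowledge of $f$ (Theorem 8). Theorem 9 gives the exact constant when neither linearity nor a sign condition is imposed. To our knowledge these constants have not been obtained before.

The proofs use several known ideas. The benchmark comes from the minimax filter of Pinsker (1980), and the nonlinear lower bound uses the interpolation argument of Kolmogorov (1941). For a fixed signal distribution, the cost of related constraints is studied by Tachella, Davies & Jacques (2024). The Fourier extremal problem to which we reduce Theorem 7 is that of Bohman (1960), in the radial form treated by Ehm, Gneiting & Richards (2004). We handle it by quadrature at Bessel zeros, as Gorbachev, Ivanov & Tikhonov (2019) do for related problems.

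## 2. Problems With the Criterion $D_K$

The criterion $D_K$ rests on the variance approximation $R(K)f(0)/(nh)$. This fails if $f$ varies strongly at frequencies of order $1/(nh)$, and it is uninformative if the long-run variance $f(0)$ is zero. The latter happens for difference quotients, to which bimodal kernels are applied in derivative estimation (De Brabanter et al., 2013). We therefore work with the risk itself. Boundary effects are excluded by a margin of $b=\lceil n^{9/10}\rceil$ observations.

**Definition 2 (Maximal Risk)** *Let $W=\{m: m'\text{ absolutely continuous},\ \int_0^1(m'')^2\le1\}$ and*

$$M_n(\hat m)=\sup_{m\in W}\frac1n\sum_{b<i\le n-b}\mathbf E\big(\hat m(x_i)-m(x_i)\big)^2 .$$

*For a class $\mathcal C$ of estimators, $M_n(\mathcal C)=\inf_{\hat m\in\mathcal C}M_n(\hat m)$, where the estimator may depend on $f$. We write $M_n^*$ when $\mathcal C$ consists of all linear smoothers $\hat m=SY$.*

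For an integer $r\ge0$, let $\mathcal P_r$ be the class of linear smoothers with $S_{ij}\ge0$ and with $S_{ij}=0$ for $|i-j|<r$. Thus $\mathcal P_0$ contains every Nadaraya-Watson (NW) smoother with a nonnegative kernel, and $\mathcal P_1$ contains those with a bimodal kernel.

A *filter* is a symmetric summable sequence $w=(w_j)_{j\in\mathbb Z}$ with sum one. It defines the estimator

$$\hat m^w(x_i)=\sum_{|j|\le b}w_jY_{i+j}\Big/\sum_{|j|\le b}w_j .$$

The NW smoother $\hat m_{K,h}$ is the case $w_j\propto K(j/(nh))$. With $d(\omega)=2|\sin(\omega/2)|$ and $\hat w(\omega)=\sum_j w_j\cos j\omega$, put

$$V(w)=\langle\hat w^2f\rangle,\qquad \beta(w)=\sup_{0<|\omega|\le\pi}\frac{|1-\hat w(\omega)|}{d(\omega)^2},\qquad \mu(w)=\sum_jj^2w_j .$$

**Lemma 3** *(i) If $w$ is supported on $|j|\le b$, then $M_n(\hat m^w)\le\beta(w)^2n^{-4}+V(w)$. Every filter $w\ge0$ has $\beta(w)=\mu(w)/2$.*

*(ii) For each $\hat m\in\mathcal P_r$ with finite risk there is a finitely supported filter $w\ge0$, vanishing for $|j|<r$, such that*

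$$M_n(\hat m)\ge\Big(1-\frac{2b}n\Big)\Big(\frac{\mu(w)^2}{4n^4}+V(w)\Big).$$

*For an NW smoother, $w$ consists of its normalized weights.*

Proof: see Appendix A. ■

The $s$th differences of white noise have spectral density $f_s=d^{2s}$. Up to scale, $f_1$ is noise model (ii) of De Brabanter et al. (2011, Section 4.1) with their parameter $\nu$ set to $-1/2$. Already in this example, no bimodal kernel is nearly as good as the best nonnegative kernel.

**Proposition 4** *If $f=f_1$, then $M_n(\mathcal P_1)/M_n(\mathcal P_0)\to54^{2/7}\approx3.13$. The two risks are asymptotically attained by NW smoothers with the respective kernels*

$$\tfrac52|u|(1-|u|)^2(2+|u|)I_{\{|u|\le1\}}\qquad\text{and}\qquad\tfrac{15}{16}(1-u^2)^2I_{\{|u|\le1\}}.$$

Proof: see Appendix B. ■

The second kernel is the biweight, one of the smooth optimum kernels of Müller (1984).

## 3. Sharp Bounds for Kernel Regression with $K(0)=0$

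In this section we find how large the loss can be over all of $\mathcal F$. We treat nonnegative weights first and arbitrary estimators second. Both are compared with $M_n^*$, which is described by a version of Pinsker's formula. Define

$$\rho_n=\min_{0<\theta\le\pi}\big\{(n\theta)^{-4}+P(\theta)\big\},\qquad P(\theta)=\big\langle(1-\omega^2/\theta^2)_+^2f\big\rangle .\tag{2}$$

Let $\theta_n$ be a minimizer and $N=1/\theta_n$.

**Lemma 5** *Let $f\in\mathcal F$. Then $N\to\infty$, $N=O(n^{4/5})$ and $M_n^*/\rho_n\to1$. If a sequence of filters satisfies $|w_j|\le CN^3j^{-4}$ for $j\neq0$, with $C$ fixed, then*

$$M_n(\hat m^w)\le(1+o(1))\big(\beta(w)^2n^{-4}+V(w)\big)+o(\rho_n).\tag{3}$$

*In particular, $\limsup M_n(\hat m^w)/M_n^*\le c^2$ if these filters also satisfy, uniformly on $[-\pi,\pi]$,*

$$\beta(w)\le(c+o(1))N^2,\qquad|\hat w(\omega)|\le(c+o(1))(1-N^2\omega^2)_+ .\tag{4}$$

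Proof: see Appendix C. ■

### 3.1 Nonnegative Weight Constraint

Let $\mathcal K$ be the class of even continuous probability densities with $K(u)=O(u^{-4})$ as $|u|\to\infty$. For $K\in\mathcal K$ with Fourier transform $k(t)=\int K(u)e^{-itu}du$, put $B(K)=\sup\{|t|:k(t)\ne0\}$. Define the worst-case risk ratio

$$\kappa(K)=\sup_{f\in\mathcal F}\ \inf_{(h_n)}\ \limsup_{n\to\infty}\frac{M_n(\hat m_{K,h_n})}{M_n^*},$$

where the infimum is over bandwidth sequences with $nh_n\to\infty$ and $nh_n/b\to0$. The following formula takes the place of $D_K$.

**Theorem 6** *For every $K\in\mathcal K$,*

$$\kappa(K)=\tfrac14\,\mu_2(K)^2B(K)^4\in(0,\infty].$$

*The supremum is unchanged if it is restricted to those $f\in\mathcal F$ that are bounded away from zero. It is also unchanged if restricted to $f_1,f_2,\dots$*

Proof: see Appendix D. ■

Hence the size of $\kappa(K)$ does not depend on admitting errors with zero long-run variance.

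Let $z_r$ be the first positive zero of the Bessel function $J_{r-1/2}$. Then $z_0=\pi/2$, $z_1=\pi$, and $z_r/r\to1$ as $r\to\infty$. Define

$$K_r(u)=\frac{|u|\,J_{r-1/2}(z_r|u|)^2}{(1-u^2)^2}.\tag{5}$$

**Theorem 7** *Let $r\ge0$. If $K\in\mathcal K$ and $K(u)=o(u^{2r-2})$ as $u\to0$, then $\kappa(K)\ge4z_r^4$. The kernel $K_r$ satisfies these conditions, and equality holds exactly for its rescalings. In particular, every $K\in\mathcal K$ with $K(0)=0$ has $\kappa(K)\ge4\pi^4$, and the unique minimizer up to scale is*

$$K_1(u)=\frac{2\sin^2(\pi u)}{\pi^2(1-u^2)^2}.$$

Proof: see Appendix E. ■

The kernel $K_0$ is Bohman's. The kernel $K_1$ satisfies conditions (C1)–(C3) of De Brabanter et al. (2011), so it is eligible for their CV procedure.

One might hope to do better by shrinking a notch with $n$, or by adapting the whole kernel to $f$. Neither changes the constant.

**Theorem 8** *Let $r\ge0$. For every $f\in\mathcal F$ we have $\limsup_nM_n(\mathcal P_r)/M_n^*\le4z_r^4$. For the finitely dependent errors $f=f_s$,*

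$$\lim_{s\to\infty}\ \liminf_{n\to\infty}\frac{M_n(\mathcal P_r)}{M_n^*}=4z_r^4 .$$

Proof: see Appendix F. ■

The case $r=l+1$ corresponds to leave-$(2l+1)$-out smoothers. Comparing $r=1$ with $r=0$ shows that the factor $3.13$ of Proposition 4 tends to $16$ as the order of differencing grows.

### 3.2 No Sign or Linearity Constraint

For $l\ge0$, let $\mathcal A_l$ contain all estimators for which $\hat m(x_i)$ is a measurable function of $\{Y_j:|j-i|>l\}$. Define

$$c_l=\sup_{p,E}\ \frac{\int_Ep(t)\,dt}{D(p,E)},\qquad D(p,E)=\int_Et^2|p(t)|\,dt+\int_{[0,1]\setminus E}(1-t^2)|p(t)|\,dt .\tag{6}$$

Here $E\subset[0,1]$ is measurable and $p\ne0$ is an even polynomial of degree at most $2l$.

**Theorem 9** *Fix $l\ge0$.*

*(i) For every $f\in\mathcal F$ we have $\limsup_nM_n(\mathcal A_l)/M_n^*\le c_l^2$. Linear members of $\mathcal A_l$ achieve this bound.*

*(ii) There is a stationary Gaussian error process, with spectral density infinitely differentiable and positive except at zero, for which $\limsup_nM_n(\mathcal A_l)/M_n^*=c_l^2$.*

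*(iii) We have $c_0=(2^{1/3}-1)^{-1}$, and $(l+1)^2/6\le c_l\le2z_{l+1}^2$.*

Proof: see Appendix G. ■

Thus omitting a single observation can multiply the risk by $14.80$, although the effective smoothing window contains an unbounded number of observations. The autocovariances in (ii) decay faster than every power of the lag, so the example is short-range dependent.

**Remark 10** *For the class $\mathcal A_l$, a loss is possible only if $\langle1/f\rangle=\infty$. To see this, suppose $\langle1/f\rangle<\infty$ and take the nearly optimal filter of Appendix C, whose transform vanishes for $|\omega|\ge\theta_n$. By Cauchy-Schwarz,*

$$w_j^2\le V(w)\,\langle I_{\{|\omega|\le\theta_n\}}/f\rangle=o(V(w)).$$

*Move the weights at $|j|\le l$ symmetrically to $\pm(l+1)$. This changes $V(w)^{1/2}$ by $o(V(w)^{1/2})$ and $\beta(w)$ by $o(1)$. Equation (3) then gives $\limsup M_n(\mathcal A_l)/M_n^*\le1$.*

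### 3.3 The Cost of Removing the Correlation

Correlation adds the term $-2\,\mathbf{Cov}[\hat m^{(-i)}(x_i),e_i]$, averaged over $i$, to the expected leave-one-out score (De Brabanter et al., 2011, Lemma 2). If boundaries are ignored, so that sums run over $\mathbb Z$, this covariance equals

$$C_h=\sum_{j\ne0}K\Big(\frac j{nh}\Big)\gamma_j\Big/\sum_{j\ne0}K\Big(\frac j{nh}\Big).$$

Their Theorem 3 shows that $K(0)=0$ makes $C_h=o(1/(nh))$. However, $C_h$ should be small compared with the variance $V_h$ of the untruncated NW smoother, and $V_h$ can be much smaller than $1/(nh)$.

**Definition 11** *A kernel removes $q$-dependence if $C_h=o(V_h)$ as $nh\to\infty$, for every nonzero stationary error process with $\gamma_j=0$ for $|j|>q$.*

**Corollary 12** *Let $q\ge1$. Among kernels in $\mathcal K$ that remove $q$-dependence, the minimum of $\kappa$ is $4z_{q+1}^4$, attained only by rescalings of $K_{q+1}$. Hence no kernel in $\mathcal K$ with finite $\kappa$ removes $q$-dependence for every $q$.*

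Proof: see Appendix H. ■

## 4. Numerical Comparison

Table 1 evaluates the constants of Theorems 8 and 9.

| Estimators | Observations omitted | Worst-case ratio to $M_n^*$ |
|---|---|---|
| Arbitrary | 1 | $(2^{1/3}-1)^{-2}\approx14.80$ |
| Linear, nonnegative | 0 | $\pi^4/4\approx24.35$ |
| Linear, nonnegative | 1 | $4\pi^4\approx389.6$ |
| Linear, nonnegative | 3 | $4z_2^4\approx1631$ |
| Linear, nonnegative | 5 | $4z_3^4\approx4414$ |

Table 1: Exact asymptotic risk ratios in the worst case over $\mathcal F$.

Table 2 compares $K_1$ with the bimodal kernels of De Brabanter et al. (2011), whose $D_K$ values are quoted from that paper. Their kernels, including the $\varepsilon$-optimal ones, have analytic Fourier transforms, so $\kappa=\infty$ for all of them. For $K_1$ we have $\mu_2=1$ and $R(K_1)=1/3+5/(8\pi^2)$.

| Kernel | $D_K$ | $\kappa(K)$ |
|---|---|---|
| $630(4u^2-1)^2u^4I_{\{\lvert u\rvert\le1/2\}}$ | 0.374 | $\infty$ |
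| $2\pi^{-1/2}u^2\exp(-u^2)$ | 0.134 | $\infty$ |
| $\frac12\lvert u\rvert\exp(-\lvert u\rvert)$ | 0.093 | $\infty$ |
| $\varepsilon$-optimal class | $\to0.072$ as $\varepsilon\to0$ | $\infty$ |
| $K_1$ | 0.157 | 389.6 |

Table 2: Bimodal kernels under the classical and the worst-case criterion.

## 5. Conclusion

We have determined the worst-case cost of $K(0)=0$, and of omitting any fixed number of neighbours, over the error class $\mathcal F$ and the Sobolev ball $W$. Under this criterion the class $\mathcal K$ contains a unique optimal bimodal kernel. Negative weights reduce the constant from $4\pi^4$ to $(2^{1/3}-1)^{-2}$, and nonlinearity cannot reduce it further.

The results concern interior risk at the best bandwidth. We do not claim that CV finds this bandwidth for every $f\in\mathcal F$. For $l\ge1$ the constant $c_l$ is characterized by (6), but we have no closed form for it.

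## Appendix A. Proof of Lemma 3

(i) For $2\le i\le n-1$, the second differences of $m$ are

$$\Delta_i=m(x_{i+1})-2m(x_i)+m(x_{i-1})=\frac1n\int(1-|nx-i|)_+\,m''(x)\,dx .$$

The hat functions have integral $1/n$ and sum to at most one. Cauchy-Schwarz therefore gives $\sum_i\Delta_i^2\le n^{-3}$ on $W$.

Write $1-\hat w=d^2\hat v$, where $v$ is supported on $|j|<b$ and $\sup|\hat v|=\beta(w)$. The bias at an interior point $x_i$ is $\sum_jv_j\Delta_{i+j}$. By Parseval's identity, the squared biases sum to at most $\beta(w)^2n^{-3}$. The variance at each such point is $V(w)$.

If $w\ge0$, the inequality $1-\cos j\omega\le j^2d(\omega)^2/2$ gives $\beta(w)\le\mu(w)/2$. Letting $\omega\to0$ gives equality.

(ii) Since $W$ contains all linear functions, finite risk forces each interior row of $S$ to reproduce them. For $m(x)=x^2/2$, the bias at $x_i$ is then $\sum_jj^2S_{i,i+j}/(2n^2)$. Let $w_j$ be the average of $(S_{i,i+j}+S_{i,i-j})/2$ over $b<i\le n-b$, with entries outside the matrix taken as zero. The variance of a weighted sum of errors is convex in the weights, and is invariant under shifts and reflection. Jensen's inequality, applied to the squared bias and to the variance, gives the claim.

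## Appendix B. Proof of Proposition 4

Let $K^\circ$ be either of the two stated kernels. On $(0,1)$ its second derivative is the polynomial $Q(u)=15(2u^2-1)$ or $Q(u)=\frac{15}4(3u^2-1)$, respectively. In both cases $Q>0$ on $[1,\infty)$ and $(K^\circ)'(1)=0$.

Let $K$ be an even Lipschitz density with compact support, with $K(0)=0$ in the first case. Rescale it so that $\mu_2(K)=\mu_2(K^\circ)$, and put $G=K-K^\circ$. Then $(K^\circ)'(0+)G(0)=0$ and $\int_0^\infty QG=0$. Integration by parts yields

$$\int_0^\infty(K^\circ)'G'=-\int_0^1QG=\int_1^\infty QK\ge0 .$$

Thus $R(K')\ge R((K^\circ)')$, and $K^\circ$ minimizes the scale invariant quantity $\mu_2(K)^3R(K')^2$. The two minima are

$$\Gamma_1=(3/14)^3(60/7)^2,\qquad\Gamma_0=(1/7)^3(15/7)^2=\Gamma_1/54 .$$

For $f=f_1$ we have $V(w)=\sum_j(w_{j+1}-w_j)^2$. Take $w$ from Lemma 3(ii) with $r\in\{0,1\}$. Its piecewise linear interpolant is a density $K$ with $K(0)=w_0$, $\mu_2(K)=\mu(w)+1/6$ and $R(K')=V(w)$. Hence

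$$M_n(\mathcal P_r)\ge(1-o(1))\min_{\mu\ge0}\Big\{\frac{\mu^2}{4n^4}+\frac{\Gamma_r^{1/2}}{(\mu+1/6)^{3/2}}\Big\}\sim C\,\Gamma_r^{2/7}n^{-12/7},$$

where $C$ does not depend on $r$.

For the NW smoother with kernel $K^\circ$, Riemann sums give $\mu(w)\sim\mu_2(K^\circ)(nh)^2$ and $V(w)\sim R((K^\circ)')(nh)^{-3}$. By Lemma 3(i), it attains the lower bound when $nh$ is the appropriate multiple of $n^{4/7}$.

## Appendix C. Proof of Lemma 5

The function $P$ is positive and nondecreasing, and $P(\theta)=O(\theta)$. Hence $\rho_n=O(n^{-4/5})$. From $P(\theta_n)\le\rho_n$ we get $N\to\infty$, and from $(N/n)^4\le\rho_n$ we get $N=O(n^{4/5})$.

*Truncation.* Since $b\ge n^{9/10}$, the assumed bound on $w_j$ gives

$$\sum_{|j|>b}|w_j|=o(1),\qquad\sum_{|j|>b}j^2|w_j|=O\Big(\frac{N^3}b\Big)=o(N^2),\qquad\sum_{|j|>b}w_j^2=O\Big(\frac{N^6}{b^7}\Big)=o\Big(\frac{N^4}{n^4}\Big).$$

As $f$ is bounded, the truncated and renormalized filter $w^b$ satisfies

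$$\beta(w^b)\le(1+o(1))\beta(w)+o(N^2),\qquad V(w^b)^{1/2}\le(1+o(1))V(w)^{1/2}+o(N^2/n^2).$$

Lemma 3(i) now gives (3). Under (4), the right-hand side of (3) is at most $(c^2+o(1))\rho_n$.

*Upper bound for $M_n^*$.* For $c>1$, let $\mathcal S_c$ be the convex set of even, infinitely differentiable functions $k$ with compact support in $(-1,1)$ such that

$$|1-k(t)|\le ct^2,\qquad|k(t)|\le c(1-t^2),\qquad|t|\le1 .\tag{7}$$

It contains $k^\circ(t)=(1-t^2)\chi(t)$, where $0\le\chi\le1$ is an even smooth cutoff supported in $(-1,1)$ and equal to one for $|t|\le c^{-1/2}$. For $k^\circ$, both inequalities are strict on $0<|t|<1$.

For $k\in\mathcal S_c$, consider the filter with $\hat w(\omega)=k(N\omega)$. Four integrations by parts give $|w_j|\le CN^3j^{-4}$. It satisfies (4) because $d(\omega)/|\omega|\to1$ as $\omega\to0$ and $d$ increases on $[0,\pi]$. Letting $c\downarrow1$ gives $\limsup M_n^*/\rho_n\le1$.

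*Lower bound for $M_n^*$.* Put $t=\omega/\theta_n$. For large $n$ the minimizer in (2) is interior, and differentiation gives

$$(n\theta_n)^{-4}=\langle t^2(1-t^2)_+f\rangle .$$

Hence $g=(t^{-2}-1)_+f$ satisfies $n^4\langle\omega^4g\rangle=1$. With the convention $0/0=0$, it also satisfies $\langle fg/(f+g)\rangle=\langle(1-t^2)_+f\rangle=\rho_n$.

Let $Z$ be a centred stationary Gaussian process on $\mathbb R$, independent of the errors, with spectral density $g_L=\min(g,L)$. Put $m(x)=Z(nx)$, so that $\mathbf E\int_0^1(m'')^2\le1$. For a linear smoother with finite risk, homogeneity shows that the average squared bias at $m$ is at most $\int(m'')^2$ times its supremum over $W$. The maximal risk is therefore at least the risk averaged over this prior.

A row of $S$ with transfer function $a$ has averaged risk

$$\langle|1-a|^2g_L+|a|^2f\rangle\ge\langle fg_L/(f+g_L)\rangle .$$

Letting $L\to\infty$ gives $M_n^*\ge(1-2b/n)\rho_n$.

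## Appendix D. Proof of Theorem 6

*Upper bound.* Let $w\ge0$ be a filter with $\mu(w)<\infty$ and $\hat w=0$ on $\theta\le|\omega|\le\pi$, where $\theta<\pi$. Then $\hat w(\theta)=\hat w'(\theta)=0$ and $|\hat w''|\le\mu(w)$. Consequently

$$|\hat w(\omega)|\le\tfrac12\mu(w)(\theta-|\omega|)_+^2\le\tfrac12\mu(w)\theta^2(1-\omega^2/\theta^2)_+ .\tag{8}$$

Suppose $B=B(K)<\infty$ and take $nh=BN$. By Fourier inversion, the weights $w_j=K(j/(BN))/(BN)$ have $\hat w(\omega)=k(BN\omega)$ on $[-\pi,\pi]$. Hence $\mu(w)=\mu_2(K)B^2N^2$. By (8) and Lemma 3(i), condition (4) holds with $c=\mu_2(K)B^2/2$. The tail condition of Lemma 5 follows from $K(u)=O(u^{-4})$. Thus $\kappa(K)\le c^2$.

*Lower bound.* Suppose that the supremum over one of the two subfamilies is less than $A<\infty$. For each $f$ in that subfamily, Lemmas 3 and 5 give a bandwidth sequence whose normalized weights satisfy, for all large $n$,

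$$\frac{\mu(w)^2}{4n^4}+V(w)\le A\rho_n .\tag{9}$$

In each case we construct a sequence of pairs $(w,\vartheta)$ with

$$\limsup\mu(w)\vartheta^2\le2\sqrt A,\qquad\hat w(\vartheta\,\cdot)\to0\ \text{ in }L^1_{\rm loc}(1,\infty).\tag{10}$$

*Case 1: $f$ bounded away from zero.* Fix an integer $L\ge2$. Put $\vartheta_\tau=(Ln_\tau^4)^{-1/5}$, where the integers $n_\tau$ grow so fast that $L\vartheta_1<\pi$, $L\vartheta_{\tau+1}<\vartheta_\tau$ and $\vartheta_{\tau+1}/\vartheta_\tau\to0$. Let $f=L^2$ on the bands $\vartheta_\tau\le|\omega|\le L\vartheta_\tau$, and $f=1$ elsewhere.

For $n=n_\tau$ and $\vartheta=\vartheta_\tau$ with $\tau$ large, we have $(n\vartheta)^{-4}=L\vartheta$ and $P(\vartheta)\le\vartheta$. Thus $\rho_n\le(L+1)\vartheta$, and (9) implies

$$\mu(w)^2\vartheta^4\le4A(1+1/L),\qquad\int_1^L\hat w(\vartheta t)^2dt\le\pi A(L+1)/L^2 .$$

Choosing one large $\tau$ for each $L$ and letting $L\to\infty$ gives (10).

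*Case 2: $f=f_s$.* Put $\vartheta=n^{-4/(2s+5)}$ and $d_\vartheta(t)=d(\vartheta t)/\vartheta$. Then $(n\vartheta)^{-4}=\vartheta^{2s+1}$ and $P(\vartheta)\le\vartheta^{2s+1}/s$. Now (9) implies

$$\mu(w)^2\vartheta^4\le4A(1+1/s),\qquad\int_{|t|\le\pi/\vartheta}\hat w(\vartheta t)^2d_\vartheta(t)^{2s}dt\le4\pi A .$$

For each $s$ choose $n$ so large that $\vartheta<1/s$, and let $s\to\infty$. For fixed $\eta>0$, eventually $d_\vartheta(t)\ge\max(1+\eta/2,\,2|t|/\pi)$ on $1+\eta\le|t|\le\pi/\vartheta$. For each fixed integer $\nu\ge0$, the integral of $d_\vartheta^{4\nu-2s}$ over this set therefore tends to zero. By Cauchy-Schwarz,

$$\int_{1+\eta\le|t|\le\pi/\vartheta}|\hat w(\vartheta t)|\,d_\vartheta(t)^{2\nu}dt\to0 .\tag{11}$$

The case $\nu=0$ gives (10).

*Passage to the limit.* Along an allowed bandwidth sequence, the law with mass $w_j$ at $j/(nh)$ converges weakly to $K$, by Riemann sums. In both cases $n$ could be taken arbitrarily large at each step, so we may assume this convergence along the sequence in (10).

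The variances of these laws have lower limit at least $\mu_2(K)$. Hence, along a subsequence, $nh\vartheta\to\lambda$ with $\mu_2(K)\lambda^2\le2\sqrt A$. Then $\hat w(\vartheta t)\to k(\lambda t)$ locally uniformly, and (10) forces $k(\lambda t)=0$ for $t>1$. Thus $\lambda>0$ and $B(K)\le\lambda$, which gives $A\ge\mu_2(K)^2B(K)^4/4$.

## Appendix E. Proof of Theorem 7

If $B(K)<\infty$, then $K$ is even and entire, so $K(u)=o(u^{2r-2})$ is equivalent to $K(u)=O(u^{2r})$. By Theorem 6 it suffices to prove the following statement.

*If $K$ is an even continuous probability density with finite variance, $B(K)<\infty$, and $K(u)=O(u^{2r})$ at zero, then*

$$\mu_2(K)B(K)^2\ge4z_r^2,\tag{12}$$

*with equality exactly for the rescalings of $K_r$.*

Put $\alpha=r-1/2$, and let $z_r=\zeta_1<\zeta_2<\cdots$ be the positive zeros of $J_\alpha$. We use the following quadrature formula (Grozev & Rahman, 1995; see also Gorbachev, Ivanov & Tikhonov, 2019, Lemma 2.1). If $p$ is even and entire of exponential type at most 2, and $u^{2\alpha+1}p(u)$ is integrable on $(0,\infty)$, then

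$$\int_0^\infty p(u)u^{2\alpha+1}du=\sum_{j\ge1}\lambda_j\,p(\zeta_j)\zeta_j^{2\alpha+1},\qquad\lambda_j=\frac2{\zeta_jJ_\alpha'(\zeta_j)^2}.\tag{13}$$

Rescale $K$ so that $B(K)=2$. Applying (13) to $p(u)=(u^2-\zeta_1^2)K(u)/u^{2r}$ gives

$$\mu_2(K)-\zeta_1^2=2\sum_{j\ge2}\lambda_j(\zeta_j^2-\zeta_1^2)K(\zeta_j)\ge0 .$$

This is (12). Equality holds if and only if $K(\zeta_j)=0$ for all $j\ge2$.

The function $F(u)=uJ_\alpha(u)^2/(u^2-\zeta_1^2)^2$ extends to an even entire function of type 2. On the real line it is nonnegative and $O(u^{-4})$. Its only zeros are one of order $2r$ at the origin and double zeros at $\pm\zeta_j$, $j\ge2$. Formula (13) gives $\int_{\mathbb R}F=\zeta_1^{-2}$. Hence $K_r(u)=\zeta_1^3F(\zeta_1u)$ belongs to $\mathcal K$ and attains equality, with $\mu_2(K_r)=1$ and $B(K_r)=2z_r$.

Conversely, suppose that equality holds and $B(K)=2$. Since $K\ge0$, its zeros at $\pm\zeta_j$, $j\ge2$, are at least double. Thus $K/F$ is even and entire. We have $|K(u)|\le Ce^{2|\operatorname{Im}u|}$. For $\operatorname{Re}u\ge0$ and $|u|\to\infty$,

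$$u^{1/2}J_\alpha(u)=(2/\pi)^{1/2}\cos(u-r\pi/2)+O(e^{|\operatorname{Im}u|}/|u|).$$

It follows that $K/F=O(|u|^4)$ on the circles $|u|=(j+r/2)\pi$, so $K/F$ is an even polynomial. Since $u^2K$ is integrable and $u^4F$ is not, this polynomial is constant.

## Appendix F. Proof of Theorem 8

*Upper bound.* For $r\le1$ use the NW smoother with kernel $K_r$. For $r\ge2$, put $N'=2z_rN$ and

$$K_{r,n}(u)=K_r(u)\prod_{j=1}^{r-1}\Big(1-\frac{j^2}{(N'u)^2}\Big).$$

The weights $w_j\propto K_{r,n}(j/N')$ vanish for $|j|<r$ and are nonnegative for $|j|\ge r$.

The difference $K_{r,n}-K_r$ is a linear combination, with coefficients $O(N^{-2})$, of the functions $K_r(u)/u^{2\nu}$, $1\le\nu<r$. Each of these is entire of type $2z_r$ and is $O(u^{-4})$. By the Paley-Wiener theorem and Fourier inversion, $\hat w$ vanishes on $\theta_n\le|\omega|\le\pi$ and $\mu(w)\sim4z_r^2N^2$. Also $|w_j|\le CN^3j^{-4}$. Equation (8) and Lemma 5 give the bound $(2z_r^2)^2$.

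*Lower bound.* Suppose that, for infinitely many $s$, we have $\liminf_nM_n(\mathcal P_r)/M_n^*<A$ under $f_s$. For each such $s$ and arbitrarily large $n$, Lemma 3(ii) provides a filter $w\ge0$ that satisfies (9) and vanishes for $|j|<r$. Case 2 of Appendix D used only (9), so we again obtain a sequence satisfying (10) and (11).

The laws with mass $w_j$ at $\vartheta j$ have bounded variances. A subsequence therefore converges weakly to a symmetric law with variance at most $2\sqrt A$. By (10), its characteristic function $k$ vanishes outside $[-1,1]$. It thus has an entire density $K$ with $B(K)\le1$.

For $\nu<r$, the function $d^{2\nu}$ is a trigonometric polynomial of degree less than $r$. Hence

$$\int_{|t|\le\pi/\vartheta}\hat w(\vartheta t)\,d_\vartheta(t)^{2\nu}dt=0 .$$

By (11) we may pass to the limit and obtain $\int k(t)t^{2\nu}dt=0$, that is, $K^{(2\nu)}(0)=0$. So $K(u)=O(u^{2r})$, and (12) gives $2\sqrt A\ge4z_r^2$.

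## Appendix G. Proof of Theorem 9

Note first that $1<c_l<\infty$. The lower bound follows from $p=1$ and $E=[0,1]$. The upper bound follows from $D(p,E)\ge\int_0^1|p|\min(t^2,1-t^2)\,dt$ and the equivalence of norms in finite dimension.

### G.1 Part (i)

Fix $c>c_l$ and an even polynomial $p\ne0$ of degree at most $2l$. For each $t$, the inequalities (7) confine $k(t)$ to two intervals, both containing $1-t^2$. Minimizing pointwise over measurable $k$ satisfying (7) gives

$$\min_k\int_0^1pk=\int_0^1\max\big\{p-ct^2|p|,\ -c(1-t^2)|p|\big\}dt=\int_Ep-cD(p,E)<0,$$

where $E$ is the set on which the first entry is the larger.

Every such $k$ is a limit in $L^1(0,1)$ of members of $\mathcal S_c$. Indeed, multiply $k-k^\circ$ by $(1-\eta)I_{[\eta,1-\eta]}$, mollify at a sufficiently small scale, and add $k^\circ$ back. The inequalities persist because they are strict for $k^\circ$. Hence, for every $p\ne0$, some $k\in\mathcal S_c$ has $\int pk<0$.

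By the separating hyperplane theorem, the origin is an interior point of the convex set

$$\Big\{\Big(\int k(t)t^{2\nu}dt\Big)_{\nu=0}^{l}:k\in\mathcal S_c\Big\}\subset\mathbb R^{l+1}.$$

Choose $l+2$ members of $\mathcal S_c$ whose moment vectors span a simplex with the origin in its interior. For large $n$, this property survives the replacement of $t^{2\nu}$ by $d_{\theta_n}(t)^{2\nu}$. Some convex combination $k_n$ of these fixed functions then satisfies $\int k_n\,d_{\theta_n}^{2\nu}\,dt=0$ for $0\le\nu\le l$.

The functions $d^{2\nu}$, $0\le\nu\le l$, span the cosine polynomials of degree at most $l$. So the filter with $\hat w(\omega)=k_n(N\omega)$ vanishes for $|j|\le l$. As in Appendix C, it satisfies (4) and the tail bound. Apply Lemma 5 and let $c\downarrow c_l$.

### G.2 Part (ii)

We build one spectral density in stages $\tau=1,2,\dots$ Stage $\tau$ is nearly least favourable at one sample size $n_\tau$.

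*Step 1: shapes of the signal and noise spectra.* For positive functions $\psi,\varphi$ on $[-1,1]$ consider

$$\frac{\big(\int p\psi/(\psi+\varphi)\big)^2}{\int p^2/(\psi+\varphi)\ \cdot\ \int\big(t^4\psi+(1-t^2)^2\varphi\big)} .\tag{14}$$

Given $p$ and $E$, take $\delta>0$ and an even smooth function $\chi$ with values in $(0,1)$. Set

$$\psi=\chi\Sigma,\qquad\varphi=(1-\chi)\Sigma,\qquad\Sigma=\frac{(p^2+\delta)^{1/2}}{\chi t^2+(1-\chi)(1-t^2)} .$$

Let $\delta\to0$ and $\chi(t)\to I_E(|t|)$ almost everywhere. By bounded convergence, the integral in the numerator tends to $2\int_Ep$, and both integrals in the denominator tend to $2D(p,E)$. We can therefore fix $p_\tau$ and smooth, even, positive $\psi_\tau,\varphi_\tau$ for which (14) exceeds $c_l^2-1/\tau$.

*Step 2: frequencies.* Take $1>\vartheta_1>\vartheta_2>\cdots$ with $2\vartheta_{\tau+1}<\vartheta_\tau$. For $\tau\ge0$, let $H_\tau\ge0$ be smooth, even and $2\pi$-periodic, with zero set in $[-\pi,\pi]$ exactly $[-\vartheta_{\tau+1},\vartheta_{\tau+1}]$. For $\tau\ge1$ require also that $H_\tau(\omega)\le\varphi_\tau(\omega/\vartheta_\tau)$ on $|\omega|\le\vartheta_\tau$, with equality on $2\vartheta_{\tau+1}\le|\omega|\le\vartheta_\tau$.

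At stage $\tau$ write $\vartheta=\vartheta_\tau$ and

$$G(\omega)=\psi_\tau(\omega/\vartheta)I_{\{|\omega|\le\vartheta\}},\qquad T(\omega)=p_\tau(d(\omega)/\vartheta).$$

Thus $T$ is a trigonometric polynomial of degree at most $l$. Let $\langle\cdot\rangle_\vartheta$ denote $\langle\cdot\rangle$ with the integral restricted to $[-\vartheta,\vartheta]$. For $H\ge0$ put

$$X_1=\Big\langle\frac{TG}{G+H}\Big\rangle_\vartheta,\qquad X_2=\Big\langle\frac{T^2}{G+H}\Big\rangle_\vartheta,\qquad X_3=\Big\langle\frac{\omega^4}{\vartheta^4}G+\Big(1-\frac{\omega^2}{\vartheta^2}\Big)^2H\Big\rangle_\vartheta .$$

For $H=H_\tau$, the ratio $X_1^2/(X_2X_3)$ tends to (14) as $\vartheta_\tau\to0$ and $\vartheta_{\tau+1}/\vartheta_\tau\to0$. Hence we can fix all the $\vartheta_\tau$ and $H_\tau$, and then numbers $\epsilon_\tau>0$, such that

$$\frac{X_1^2}{X_2X_3}>c_l^2-\frac2\tau\qquad\text{whenever }H_\tau\le H\le H_\tau+\epsilon_\tau\text{ on }[-\vartheta_\tau,\vartheta_\tau].\tag{15}$$

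For fixed $\tau$, both $X_2$ and $X_3$ are bounded away from zero and infinity over these $H$.

*Step 3: levels.* Let $a_0=1$. Given an integer $n_\tau$, define $a_\tau$ by

$$a_\tau n_\tau^4\langle\omega^4G\rangle=\tau/(\tau+1),\tag{16}$$

and put $f=\sum_{\tau\ge0}a_\tau H_\tau$. The $n_\tau$ are chosen successively. We require each to be so large that

$$a_\tau\|H_\tau\|_{C^\tau}\le2^{-\tau}\min\big\{1,\ \epsilon_\sigma a_\sigma:1\le\sigma<\tau\big\},$$

and Step 4 adds one more requirement of this kind.

Then $f$ is infinitely differentiable and positive except at zero. Earlier terms of the series vanish on $[-\vartheta_\tau,\vartheta_\tau]$, so $H=f/a_\tau$ meets the condition in (15). Evaluating (2) at $\vartheta_\tau$ and using (16) gives

$$\rho_{n_\tau}\le(1+1/\tau)\,a_\tau X_3 .\tag{17}$$

*Step 4: the risk at stage $\tau$.* Fix the earlier stages and write $n=n_\tau$, $a=a_\tau$. In this step $o(\cdot)$ refers to $n\to\infty$ and is uniform over the allowed choices at later stages.

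Let the errors be Gaussian with spectral density $f$. Let $Z$ be an independent centred stationary Gaussian process on $\mathbb R$ with spectral density $g=aG$, and put $m(x)=Z(nx)$. The sequence $Y_j=Z(j)+e_j$, $j\in\mathbb Z$, has spectral density $f+g$, which is bounded away from zero.

Let $U_i$ be the value at $i$ of this sequence after filtering with transfer function $T/(f+g)$. Then

$$\mathbf{Cov}[U_i,Y_j]=\langle T(\omega)\cos((i-j)\omega)\rangle=0\qquad\text{for }|i-j|>l .$$

By Gaussianity, $U_i$ is independent of all these $Y_j$ jointly. For any square integrable function $\xi$ of them, $\mathbf E[(Z(i)-\xi)U_i]=\langle Tg/(f+g)\rangle=X_1$. Cauchy-Schwarz yields

$$\mathbf E(Z(i)-\xi)^2\ge\frac{X_1^2}{\langle T^2/(f+g)\rangle}=\frac{aX_1^2}{X_2+\langle I_{\{|\omega|>\vartheta\}}\,aT^2/f\rangle}=a\Big(\frac{X_1^2}{X_2}-o(1)\Big).\tag{18}$$

The last equality follows by dominated convergence. On $\vartheta<|\omega|\le\pi$ we have $f\ge a_{\tau-1}H_{\tau-1}+aH_\tau$, where $H_{\tau-1}$ is positive and $H_\tau$ is bounded away from zero.

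It remains to restrict the prior to $W$. By (16), the law of the stationary process $n^2Z''$ does not depend on $n$, and its variance is less than one. It is Gaussian with a spectral density, hence ergodic. Since $\int_0^1(m'')^2$ is the average of its square over $[0,n]$, we get $\mathbf P(m\notin W)\to0$.

Take $\hat m\in\mathcal A_l$ and put $v=\mathbf{Var}[Z(i)]=a\langle G\rangle$. Let $\xi_i$ be $\hat m(x_i)$ clipped to $[-L\sqrt v,L\sqrt v]$. On the event $\Omega_i=\{m\in W,\ |Z(i)|\le L\sqrt v\}$, clipping does not increase the loss. Therefore

$$\mathbf E\big[(\hat m(x_i)-Z(i))^2I_{\{m\in W\}}\big]\ge\mathbf E(\xi_i-Z(i))^2-\mathbf E\big[(L\sqrt v+|Z(i)|)^2I_{\Omega_i^c}\big].$$

If $L\to\infty$ slowly enough, the last term is $o(a)$, uniformly in $i$ and $\hat m$. Applying (18) to $\xi_i$ and averaging over $i$ gives $M_n(\mathcal A_l)\ge a(X_1^2/X_2-o(1))$.

By (15) and (17), we can thus take $n_\tau$ so large that

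$$\frac{M_{n_\tau}(\mathcal A_l)}{\rho_{n_\tau}}\ge\frac{c_l^2-3/\tau}{1+1/\tau}.$$

The resulting $f$ is a fixed member of $\mathcal F$, so $M_n^*/\rho_n\to1$ by Lemma 5. Together with part (i), this proves (ii).

### G.3 Part (iii)

For $l=0$ take $p=1$. Then $D(1,E)=2/3+\int_E(2t^2-1)\,dt$. Among sets of measure $x$, this is smallest for $E=[0,x]$. Therefore

$$\frac1{c_0}=\min_{0<x\le1}\Big(\frac2{3x}-1+\frac{2x^2}3\Big)=2^{1/3}-1,$$

with the minimum at $x=2^{-1/3}$.

Since $\mathcal P_{l+1}\subset\mathcal A_l$, part (ii) and Theorem 8 give $c_l\le2z_{l+1}^2$.

For the lower bound, let $Q$ be the Legendre polynomial of even degree $\nu\in\{l+1,l+2\}$, and let $x$ be its smallest positive zero. The polynomial $p(t)=Q(t)^2/(t^2-x^2)^2$ is even and has degree at most $2l$. Orthogonality gives $\int_0^1(t^2-x^2)p(t)\,dt=0$, so $E=[0,1]$ yields $c_l\ge x^{-2}$.

Bruns' inequality states that the $j$th largest zero of $Q$ is at most $\cos\{(2j-1)\pi/(2\nu+1)\}$ (Szegő, 1975, Theorem 6.21.2). Taking $j=\nu/2$ gives $x\le3\pi/(4\nu+2)$, and hence $c_l\ge(l+1)^2/6$.

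## Appendix H. Proof of Corollary 12

By Theorem 6 we need only consider kernels with $B(K)<\infty$. For a first order moving average with $\gamma_1>0$,

$$\frac{C_h}{V_h}\to\frac{2\gamma_1K(0)}{f(0)R(K)},$$

so $K(0)=0$ is necessary. If $K(0)=0$ and $nh$ is large, Fourier inversion gives $C_h=\langle k(nh\omega)f\rangle$ and $V_h=\langle k(nh\omega)^2f\rangle$.

In Definition 11, $f$ is a nonzero, even, nonnegative trigonometric polynomial of degree at most $q$. Thus $f(\omega)\sim A\omega^{2s}$ at zero for some $A>0$ and $0\le s\le q$. Every such $s$ occurs, as $f=d^{2s}$ shows. A change of variables gives

$$\frac{C_h}{V_h}\to\frac{\int k(t)t^{2s}dt}{\int k(t)^2t^{2s}dt}=\frac{2\pi(-1)^sK^{(2s)}(0)}{\int k(t)^2t^{2s}dt}.$$

Hence $K$ removes $q$-dependence if and only if $K(u)=o(u^{2q})$ at zero. The first claim is now Theorem 7 with $r=q+1$. The second follows because $z_{q+1}\to\infty$.

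## References

N.S. Altman. Kernel smoothing of data with correlated errors. *J. Amer. Statist. Assoc.*, 85:749–759, 1990.

H. Bohman. Approximate Fourier analysis of distribution functions. *Ark. Mat.*, 4:99–157, 1960.

C.K. Chu and J.S. Marron. Comparison of two bandwidth selectors with dependent errors. *Ann. Statist.*, 19:1906–1918, 1991.

K. De Brabanter, F. Cao, I. Gijbels and J. Opsomer. Local polynomial regression with correlated errors in random design and unknown correlation structure. *Biometrika*, 105:681–690, 2018.

K. De Brabanter, J. De Brabanter, B. De Moor and I. Gijbels. Derivative estimation with local polynomial fitting. *J. Mach. Learn. Res.*, 14:281–301, 2013.

K. De Brabanter, J. De Brabanter, J.A.K. Suykens and B. De Moor. Kernel regression in the presence of correlated errors. *J. Mach. Learn. Res.*, 12:1955–1976, 2011.

W. Ehm, T. Gneiting and D. Richards. Convolution roots of radial positive definite functions with compact support. *Trans. Amer. Math. Soc.*, 356:4655–4685, 2004.

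D.V. Gorbachev, V.I. Ivanov and S.Yu. Tikhonov. Uncertainty principles for eventually constant sign bandlimited functions. arXiv:1904.11328, 2019.

G.R. Grozev and Q.I. Rahman. A quadrature formula involving zeros of Bessel functions as nodes. *Math. Comp.*, 64:715–725, 1995.

J.D. Hart. Kernel regression estimation with time series errors. *J. Roy. Statist. Soc. B*, 53:173–187, 1991.

T.Y. Kim, B.U. Park, M.S. Moon and C. Kim. Using bimodal kernel for inference in nonparametric regression with correlated errors. *J. Multivariate Anal.*, 100:1487–1497, 2009.

A.N. Kolmogorov. Stationary sequences in Hilbert space. *Bull. Moscow State Univ. Math.*, 2(6):1–40, 1941.

S. Liu and X. Kong. Nonparametric regression and error covariance function estimation: beyond short-range dependence. arXiv:2504.19071, 2025.

H.-G. Müller. Smooth optimum kernel estimators of densities, regression curves and modes. *Ann. Statist.*, 12:766–774, 1984.

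M.S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 16:120–133, 1980.

G. Szegő. *Orthogonal Polynomials* (4th ed.). American Mathematical Society, 1975.

J. Tachella, M. Davies and L. Jacques. UNSURE: self-supervised learning with unknown noise level and Stein's unbiased risk estimate. arXiv:2409.01985, 2024.
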